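\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cv}{c_{\rm vol}}
\newcommand{\hc}{\widehat c_{\rm vol}}
\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}

\title{A logarithmic Gini covariance with asymptotically maximin local power for location and shape in high-dimensional normal scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logarithmic Gini covariance of Henze and Jim\'enez-Gamero, we replace the distance between two points of $\RR^d$ by the volume of the simplex spanned by $d+1$ points. The resulting $k$-sample statistic is affine invariant and has no tuning parameter. For fixed $d$, its permutation test is consistent against all absolutely continuous alternatives with integrable log-volume. Our main result is that this omnibus test is fully efficient in high dimensions, simultaneously over a large class of elliptical models. Let $k$ be fixed, let the samples have comparable sizes with sum $N$, and let $d\to\infty$, $d/N\to0$. Suppose that the populations have the form $\mu_j+W^{-1}\Sigma_j^{1/2}G$, where $G$ is standard normal, the $\Sigma_j$ have equal determinants, and $W>0$ has a common unknown law with $\BE W^2=1$ and $\BE\log^2W<\infty$. This covers the normal, Cauchy and all Student distributions. Against alternatives at information distance $\rho\to0$, the level-$\gamma$ test has power $\Phi(N\rho^2/(d\sqrt{k-1})-z_\gamma)+o(1)$, whatever the law of $W$. This is the asymptotically maximin power, even among tests that observe the mixing variables. In the normal model, the Gini covariances based on powers or logarithms of distances have trivial worst-case power on the same alternatives.
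\end{abstract}

\section{Introduction}\label{secintro}

Consider $k\ge2$ independent samples in $\RR^d$, with distributions $P_1,\ldots,P_k$ and sizes $n_1,\ldots,n_k$. Put $N=n_1+\cdots+n_k$ and $p_j=n_j/N$. To test
\[
H_{0,k}:P_1=\cdots=P_k,
\]
the Gini covariance of Dang et al.~\cite{Dang}, like the statistic of Rizzo and Sz\'ekely~\cite{RS}, compares the mean of $\|x-y\|^\alpha$ over the pooled sample with its means within the samples. Henze and Jim\'enez-Gamero~\cite{HJ} passed to the limit $\alpha\downarrow0$. They showed that the kernel $\log\|x-y\|$ still characterizes $H_{0,k}$ and makes the statistic scale invariant. Among their open problems are whether the logarithm helps in high dimensions, and what local power it achieves.

Distance-based tests are known to respond mainly to means and total variances when $d$ is large \cite{YZ,ZS}. We shall see that taking logarithms of distances does not change this. Taking logarithms of \emph{volumes} does. Let $U_{\rm pool}$ be the mean log-volume of the simplices spanned by $d+1$ of the pooled observations, let $U_j$ be the same mean within the $j$th sample, and put
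\begin{equation}\label{eqstat}
\hc=U_{\rm pool}-\sum_{j=1}^kp_jU_j .
\end{equation}
For $d=1$, this is $N/(N-1)$ times the statistic of \cite{HJ}. It is also related to Wilks' likelihood ratio for the equality of $k$ normal populations \cite{Wilks}. A sample generalized variance is a multiple of the arithmetic mean of the squared simplex volumes (see \cite{PWZ}), and \eqref{eqstat} results from Wilks' statistic if arithmetic means are replaced by geometric means.

We determine the local power of $\hc$ under the following assumptions.
\begin{itemize}
\item[(A1)] As $N\to\infty$, $k$ is fixed, the $p_j$ are bounded away from zero, $d\to\infty$ and $d/N\to0$.
\item[(A2)] $P_j$ is the law of $\mu_j+W^{-1}\Sigma_j^{1/2}G$, where $G\sim{\rm N}(0,I_d)$ and the $\Sigma_j$ are positive definite with $\det\Sigma_1=\cdots=\det\Sigma_k$. The variable $W>0$ is independent of $G$ and has a fixed law with $\BE W^2=1$ and $\BE\log^2W<\infty$.
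\item[(A3)] With $\bar\mu=\sum_jp_j\mu_j$ and $\bar\Sigma=\sum_jp_j\Sigma_j$,
\[
\rho^2:=\sum_{j=1}^kp_j\Bigl\{(\mu_j-\bar\mu)^\top\bar\Sigma^{-1}(\mu_j-\bar\mu)+\tfrac12\tr\bigl((\bar\Sigma^{-1}\Sigma_j-I_d)^2\bigr)\Bigr\}\longrightarrow0 .
\]
\end{itemize}
Thus the populations differ in location and shape but have a common scale. The case $\rho=0$ is the null hypothesis. The quantity $\rho^2$ is the Fisher quadratic form of the experiment in which $W$ is observed as well. Any finite value of $\BE W^2$ can be normalized to one, and the tails of the data are restricted only by a logarithmic moment. So (A2) includes the normal, contaminated normal, Student and elliptical stable families.

Let $\Phi$ be the standard normal distribution function and $z_\gamma=\Phi^{-1}(1-\gamma)$. Our main result, contained in Theorems~\ref{thmperm} and~\ref{thmopt}, is that under (A1)--(A3) the level-$\gamma$ permutation test based on $\hc$ has power
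\begin{equation}\label{eqpower}
\Phi(\tau_N-z_\gamma)+o(1),\qquad \tau_N=\frac{N\rho^2}{d\sqrt{k-1}},
\end{equation}
and that \emph{no test has larger asymptotic worst-case power at a given value of $\tau_N$}. The bound applies even to tests that are told the law of $W$ and its value for each observation. A single omnibus statistic, with no estimated weights or scores, is therefore as good as the best parametric test for normal data, for Cauchy data, and for every other model in (A2).

Simplex volumes have long served as measures of scatter; see Oja~\cite{Oja} and Koshevoy and Mosler~\cite{KM}. Closest to \eqref{eqstat} are the simplicial divergences of Pronzato, Wynn and Zhigljavsky \cite{PWZ,PWZ2}. They use squared volumes and depend only on the first two moments. For fixed $d$, Hallin and Paindaveine~\cite{HP} constructed rank tests for scatter that are optimal at a chosen radial density. In high dimensions, there are sign tests that are valid under heavy tails \cite{PV}, and Feng, Liu and Ma~\cite{FLM} showed that inverse-norm weights are the best among weighted sign tests for location. Minimax rates and, on ellipsoids, sharp constants are known for testing one Gaussian covariance matrix \cite{CM,BZ}. None of these tests is an omnibus test, and we know of no earlier $k$-sample test that has been shown to attain \eqref{eqpower} throughout (A2).

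The difficulty is that $\hc$ is built from U-statistics with a singular kernel of degree $d+1\to\infty$, where $N/d$ may grow arbitrarily slowly. Three facts make the analysis possible. The cancellation behind the scale invariance in \cite{HJ} now works separately for each observation, and this removes the heavy tails. If all but two vertices are fixed, the kernel becomes a logarithmic energy on a circle. Finally, the flat through the fixed vertices has an explicit determinantal density.

Section~\ref{secgini} treats the structure of the statistic, and Section~\ref{secflats} contains the estimates for random flats. Section~\ref{secasym} derives the limit distribution. The permutation test is studied in Section~\ref{secperm} and its optimality in Section~\ref{secopt}. Section~\ref{secopen} discusses limitations and open problems.

\section{Logarithmic Gini covariance for simplex volumes}\label{secgini}

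Let $d\ge2$ and $m=d+1$. A vector $z=(w,y)\in(0,\infty)\times\RR^d$ represents the point $y/w$, and initially we represent $x$ by $(1,x)$. Put
\[
h(z_1,\ldots,z_m)=\log|\det(z_1,\ldots,z_m)| .
\]
For $z_i=(1,x_i)$, this is the log-volume of the simplex plus $\log d!$. Let $Z_1,\ldots,Z_N$ represent the pooled sample, and let $\cI_1,\ldots,\cI_k$ be the index sets of the samples, with $n_j\ge m$. In \eqref{eqstat} we may take $U_{\rm pool}$ and $U_j$ to be the U-statistics with kernel $h$ on $\{1,\ldots,N\}$ and on $\cI_j$.

\begin{proposition}\label{propinv}
The statistic $\hc$ does not change if each $Z_i$ is replaced by $a_iAZ_i$, where $A$ is an invertible matrix and $a_1,\ldots,a_N$ are nonzero numbers. In particular, it is affine invariant.
\end{proposition}

\begin{proof}
The U-statistic on an index set $\cI$ increases by $\log|\det A|+m|\cI|^{-1}\sum_{i\in\cI}\log|a_i|$. These terms cancel in \eqref{eqstat}.
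\end{proof}

Let $R=\sum_jp_jP_j$, and assume
\begin{equation}\label{eqint}
\int|h|\,\D R^m<\infty .
\end{equation}
The letter $Q$ will always denote a mixture of $P_1,\ldots,P_k$. With $H(Q)=\int h\,\D Q^m$, the population version of \eqref{eqstat} is
\[
\cv=H(R)-\sum_{j=1}^kp_jH(P_j).
\]

The $d-1$ points represented by $z_3,\ldots,z_m$ almost surely span a flat $F=\{x:\Pi x=t\}$ of codimension two. Here $t\in\RR^2$, and $\Pi$ is a $2\times d$ matrix with orthonormal rows, chosen uniformly among the possible ones. We write $\BE_Q$ for expectation over $F$ when these points are independent with law $Q$. Identify $\RR^2$ with $\mathbb C$, put $v_F(z)=\Pi y-wt$, and let $\theta_F(z)$ be the argument of $v_F(z)$ modulo $\pi$. The null space of $v_F$ is spanned by $z_3,\ldots,z_m$. Hence
\begin{equation}\label{eqsplit}
h(z_1,\ldots,z_m)=-\kappa_F(z_1,z_2)+\log|v_F(z_1)|+\log|v_F(z_2)|+C(z_3,\ldots,z_m),
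\end{equation}
where $\kappa_F(z,z')=\kappa(\theta_F(z),\theta_F(z'))$ and
\[
\kappa(\theta,\theta')=-\log|2\sin(\theta-\theta')|=\sum_{l\ge1}\frac{\cos 2l(\theta-\theta')}{l}.
\]
For almost every $F$, each term of \eqref{eqsplit} is integrable in $(z_1,z_2)$. Indeed, by Fubini's theorem, $\log|\det(v_F(\cdot),a)|$ is $R$-integrable for two linearly independent $a\in\RR^2$, and the maximum of these two functions differs from $\log|v_F|$ by a bounded amount. For a signed measure $\nu$ with bounded $R$-density, Abel summation, dominated by a constant plus $|\kappa_F|$, gives
\begin{equation}\label{eqeF}
e_F(\nu):=\iint\kappa_F\,\D\nu\,\D\nu=\sum_{l\ge1}\frac1l\Bigl|\int\E^{2\ii l\theta_F}\,\D\nu\Bigr|^2\ge0 .
\end{equation}

If the points have a Lebesgue density $f$, the affine Blaschke--Petkantschin formula \cite[Theorem~7.2.7]{SW} states that $(\Pi,t)$ has the density
\begin{equation}\label{eqBP}
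b_d\int_{F^{d-1}}{\rm vol}_{d-2}(x_1,\ldots,x_{d-1})^2\prod_if(x_i)\,\D x_1\cdots\D x_{d-1}
\end{equation}
with respect to $\D\Pi\,\D t$. Here $\D\Pi$ is the invariant probability measure, and $b_d>0$ depends only on $d$.

The next result shows that the test is an omnibus test. Fixing all but two arguments is a familiar way to prove concavity; compare \cite{ALOV,Bilyk}.

\begin{theorem}\label{thmchar}
Assume \eqref{eqint}, and put $\nu_j=P_j-R$. Then
\begin{equation}\label{eqrep}
\cv=d(d+1)\sum_{j=1}^kp_j\int_0^1(1-s)\,\BE_{R+s\nu_j}e_F(\nu_j)\,\D s\ge0 .
\end{equation}
If the populations have Lebesgue densities, then $\cv=0$ if and only if $P_1=\cdots=P_k$.
\end{theorem}

\begin{proof}
By \eqref{eqsplit}, the polynomial $s\mapsto H(R+s\nu_j)$ has second derivative $-d(d+1)\BE_{R+s\nu_j}e_F(\nu_j)$. Apply Taylor's formula and sum with weights $p_j$. The linear terms cancel since $\sum_jp_j\nu_j=0$, and \eqref{eqrep} follows.

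Suppose that densities exist and $\cv=0$. Fix $j$. For some $s\in(0,1)$, we have $e_F(\nu_j)=0$ almost surely under $Q=R+s\nu_j$, and $\nu_j\ll Q$. The density \eqref{eqBP} is positive whenever the image of $Q$ under $\Pi$ has positive density at $t$. Let $g$ be the density of the image of $\nu_j$ under $\Pi$. For almost every $\Pi$ and almost every $t$ with $g(t)\ne0$, \eqref{eqeF} shows that $\theta_F$ maps $\nu_j$ to zero. This means that
\[
\int_\RR|r|\,g(t+r\E^{\ii\theta})\,\D r=0
\]
for almost every $\theta$, with absolute convergence. By Fubini's theorem, one $\theta$ serves for almost all such $t$.

Consider a typical line of direction $\theta$, and suppose that $\{g\ne0\}$ has positive measure on it. On this line, $u(a)=\int|r-a|g(r)\,\D r$ is finite and vanishes almost everywhere on $\{g\ne0\}$. Both $u$ and $u'$ are locally absolutely continuous, so $u''=0$ almost everywhere on $\{u=0\}$. This contradicts $u''=2g$. Hence $g=0$ for almost every $\Pi$, and the Fourier transform of $\nu_j$ vanishes. The converse is clear.
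\end{proof}

\section{Random flats in high dimensions}\label{secflats}

Assume (A1)--(A3). By Proposition~\ref{propinv}, we may suppose that $\bar\mu=0$ and $\bar\Sigma=I_d$, and we may multiply each vector $(1,X)$ by its own unobserved $W$. From now on, $P_j$ is therefore the law of
\[
Z=(W,Y)=(W,\;W\mu_j+\Sigma_j^{1/2}G).
\]
When convenient, we keep the label $j$ and the vector $G$ attached to $Z$. Put $\Delta_j=\Sigma_j-I_d$. The numbers $\log\det\Sigma_j=\tr\Delta_j+O(\rho^2)$ are equal, so
\begin{equation}\label{eqpar}
\sum_jp_j\mu_j=0,\quad\sum_jp_j\Delta_j=0,\quad|\mu_j|+\|\Delta_j\|_{\rm F}\le C\rho,\quad|\tr\Delta_j|\le C\rho^2 .
\end{equation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the Euclidean, operator and Frobenius norms. The positive constants $c,C$ depend only on $k$, the lower bound for the $p_j$, and the law of $W$. All estimates hold for large $N$, uniformly over the mixtures $Q$.

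\subsection{Variance bounds}

\begin{lemma}\label{lemdeloc}
Let $e\in\{1,2\}$. Consider $m-e$ vectors, of which at least $d/3$ are independent with law $Q$, while the others are fixed, linearly independent and have positive first coordinates. Write their span as $\{\Pi y=wt\}$, where $\Pi$ has $e$ orthonormal rows. There is an event $\Omega$ with $\PP(\Omega^c)\le C\E^{-cd}$ such that
\[
\BE\,1_\Omega|\Pi v|^2\le C|v|^2/d\quad(v\in\RR^d),\qquad\BE\,1_\Omega|t|^2\le C/d .
\]
Moreover, $\PP(|t|>\delta)\le C\E^{-c\sqrt d}$, where $\delta=d^{-1/4}+\max_j|\mu_j|$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that, for some $j$, at least $s=\lceil cd\rceil$ of the random vectors have label $j$ and $W\ge c$. For small $c$, a binomial tail bound gives the estimate for $\PP(\Omega^c)$. On $\Omega$, select $s$ such vectors. Condition on all labels, all values of $W$, and all other vectors.

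After the map $(w,y)\mapsto(w,\Sigma_j^{-1/2}(y-w\mu_j))$, the selected vectors are $(W_i,G_i)$. An orthogonal recombination turns them into
\[
(a,G_1'),\ (0,G_2'),\ \ldots,\ (0,G_s'),\qquad a^2=\sum_iW_i^2\ge c^2s,
\]
with independent standard normal $G_i'$. Consider the functionals $u^\top y-\tau w$ that annihilate the other vectors. Since $u$ determines $\tau$, their vectors $u$ form a fixed space of dimension $s+e$. Orthogonality to $G_2',\ldots,G_s'$ confines $u$ to a uniformly distributed subspace $V$ of that space, of dimension $e+1\le3$. For a functional with $|u|=1$ that annihilates all the vectors,
\[
|u^\top v|\le|{\rm pr}_Vv|,\qquad|\tau|\le|{\rm pr}_VG_1'|/a .
\]
Here $\BE|{\rm pr}_Vv|^2\le3|v|^2/s$ and $|{\rm pr}_VG_1'|^2\sim\chi^2_{e+1}$. Undoing the map gives the first bound and $|t|\le Cd^{-1/2}|{\rm pr}_VG_1'|+|\Pi\mu_j|$. The other two bounds follow.
\end{proof}

\begin{lemma}\label{lemvar}
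Let $Z=(W,Y),Z_1,\ldots,Z_m$ be independent with law $Q$, and let $m_0=\lfloor m/2\rfloor$.
\begin{itemize}
\item[(a)] $\Var\log|u^\top Y-tW|\le C$ for all unit vectors $u$ and all $t\in\RR$.
\item[(b)] $\Var h\le Cd$ and $\Var\BE(h\mid Z_1,\ldots,Z_{m_0})\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\ell(Z)=\log|u^\top Y-tW|$. Given the label $j$ and $W=w$,
\[
\ell=\log\sigma+\log|\xi+\beta|,\qquad\sigma^2=u^\top\Sigma_ju,\quad\beta=w(u^\top\mu_j-t)/\sigma,
\]
with $\xi\sim{\rm N}(0,1)$. The variable $\log|\xi+\beta|-\log(1+|\beta|)$ is bounded in $L^2$ uniformly in $\beta$. Also $|\log(1+|\beta|)-\log(1+|t|)|\le C+|\log w|$. This proves (a).

As a function of $Z_1$, the kernel $h$ equals $\ell(Z_1)$ plus a constant, where $(u,t)$ describes the span of $Z_2,\ldots,Z_m$. Resampling one argument thus changes $h$ by $O(1)$ in $L^2$. Telescoping shows that $h\in L^2$, and the Efron--Stein inequality gives $\Var h\le Cd$.

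For the last assertion, fix $Z_2,\ldots,Z_{m_0}$, and let $\BE'$ denote expectation over $Z_{m_0+1},\ldots,Z_m$. By the Efron--Stein inequality, (a) and Lemma~\ref{lemdeloc}, it suffices to show that $\BE'[1_\Omega\ell(Z_1)]$ has variance $O(1/d)$. Condition on the label $j$ and the value $w$ belonging to $Z_1$. The function $\psi(\beta)=\BE\log|\xi+\beta|$ is even, and its first two derivatives are bounded. The first Hermite coefficient of $\log|\xi+\beta|$ is $\psi'(\beta)=O(|\beta|)$. By Mehler's formula, the functions $\ell$ belonging to $(u,t)$ and $(u',t')$ have conditional covariance at most
\[
C\bigl(|\beta\beta'|+(u^\top\Sigma_ju')^2\bigr).
\]
Average over two independent copies of $(u,t,\Omega)$. Lemma~\ref{lemdeloc} bounds the conditional variance of $\BE'[1_\Omega\ell(Z_1)]$ by $C(1+w^2)/d$. Its conditional mean differs from $\psi(0)\PP(\Omega)$ by at most
\[
C\,\BE'1_\Omega\bigl(|u^\top\Delta_ju|+|\beta|\bigr)\le C\bigl(d^{-1}\tr|\Delta_j|+wd^{-1/2}\bigr)\le C(1+w)d^{-1/2}.
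\]
Since $\BE W^2=1$, the claim follows.
\end{proof}

Let $\widetilde\kappa_F$ be $\kappa_F$ centered under $Q$ in both arguments. By \eqref{eqsplit} and part (a),
\begin{equation}\label{equnif}
\|\widetilde\kappa_F\|_{L^2(Q\otimes Q)}\le C\qquad\text{for every }F .
\end{equation}

\subsection{The distribution of the flat}

Let $\Lambda$ be the law under which $\Pi$ is uniform and $t\sim{\rm N}(0,I_2/d)$ is independent of $\Pi$. Put $b_j=\Pi\mu_j$ and $B_j=\Pi\Delta_j\Pi^\top$. Under $\Lambda$, the variable
\begin{equation}\label{eqXi}
\Xi=1+d|t|^2+\sum_j\bigl(d|b_j|^2/\rho^2+d\|B_j\|/\rho\bigr)\quad\text{satisfies}\quad\BE_\Lambda\E^{c\Xi}\le C,
\end{equation}
where $0/0=0$. For $t$ and $b_j$ this is standard. For $B_j$, use polarization and the following bound for a uniform unit vector $u$: by Jensen's inequality and \eqref{eqpar}, $d\|u^\top\Delta_ju\|_{L^q}\le\|G^\top\Delta_jG\|_{L^q}\le Cq\rho$ for $q\ge1$.

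\begin{lemma}\label{lemflat}
Let $L$ be the $\Lambda$-density of the law of $(\Pi,t)$ under $Q^{d-1}$, multiplied by $1\{|t|\le\delta\}$. Then $\|L-1\|_{L^q(\Lambda)}\to0$ for each fixed $q<\infty$.
\end{lemma}

\begin{proof}
Let $f$ be the density of $X=Y/W$ under $Q$, and let $x_\perp$ be the component of $x$ in $\ker\Pi$. Expanding the squared determinant in \eqref{eqBP} shows that $(\Pi,t)$ has the density
\[
\frac{d-1}{2\pi}\det M,\qquad M=2\pi\int_F\binom{1}{x_\perp}\binom{1}{x_\perp}^{\!\top}f(x)\,\D x .
\]
The constant is identified from the standard normal case, where $M=\E^{-|t|^2/2}I_{d-1}$.

Let $|t|\le\delta$. Given the label $j$ and $W=w$, the density of $\Pi X$ at $t$ is $w^2\gamma_j\E^{-w^2s_j/2}/(2\pi)$, where
\[
\gamma_j=\det(I_2+B_j)^{-1/2},\qquad s_j=(t-b_j)^\top(I_2+B_j)^{-1}(t-b_j).
\]
Given also $\Pi X=t$, the vector $X_\perp$ has a mean of length $O(\rho)$ and a covariance of trace at most $w^{-2}(d-2+C\rho)$. Put $\lambda(s)=\BE\E^{-sW^2/2}$, and note that $s_j\le C\delta^2\to0$. The upper left entry of $M$ is at most $\max_j\gamma_j$. The complementary diagonal block has trace at most $(d-2+C\rho)\max_j\gamma_j\lambda(s_j)$. Hadamard's inequality and the inequality of arithmetic and geometric means give
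\[
\det M\le\E^{C\rho}\,\max_j\gamma_j\,\max_j\bigl(\gamma_j\lambda(s_j)\bigr)^{d-2}.
\]
Now $\log\gamma_j\le C\|B_j\|$, and $\log\lambda(s_j)=-(1+o(1))s_j/2$ because $\BE W^2=1$. Furthermore, $s_j\ge(1-C\rho)|t|^2-|b_j|^2/\rho$. It follows that
\[
L\le\E^{d|t|^2/2}\det M\le\E^{\epsilon_N\Xi}
\]
with nonrandom $\epsilon_N\to0$. By \eqref{eqXi}, $(L-1)_+\to0$ in every $L^q(\Lambda)$. Lemma~\ref{lemdeloc} gives $\BE_\Lambda L\to1$. So the bounded variable $(1-L)_+$ also tends to zero in every $L^q(\Lambda)$.
\end{proof}

\subsection{The second-order kernel}

Write $A^\circ$ for the traceless part of a symmetric matrix $A$. Let $\zeta=u_1+\ii u_2$, where $u_1,u_2$ are the rows of $\Pi$. Under $\Lambda$, the real and imaginary parts of $\zeta^\top A\zeta$ have the same law. Thus
\begin{equation}\label{eqzeta}
\BE_\Lambda|\zeta^\top A\zeta|^2=8\,\BE_\Lambda(u_1^\top Au_2)^2=\frac{8\|A^\circ\|_{\rm F}^2}{(d-1)(d+2)} .
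\end{equation}
The next lemma shows that the logarithmic energies on the circle average out to the Fisher information.

\begin{lemma}\label{lemsignal}
For each $j$, we have $d(d+1)\BE_Qe_F(\nu_j)=|\mu_j|^2+\frac12\|\Delta_j\|_{\rm F}^2+o(\rho^2)$. Consequently, $\cv=\rho^2/2+o(\rho^2)$.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergences between the $P_i$ are $O(\rho^2)$, as one sees by conditioning on $W$. So are the squared Hellinger distances, and hence $\|\D\nu_j/\D R\|^2_{L^2(R)}\le C\rho^2$. By \eqref{equnif} for $R$, we get $e_F(\nu_j)\le C\rho^2$ for every $F$. Lemma~\ref{lemdeloc} now shows that the flats with $|t|>\delta$ are negligible. It remains to evaluate $\BE_\Lambda[Le_F(\nu_j)]$.

For $\|B\|\le1/2$, let $\phi_{\beta,B}$ be the density of ${\rm N}(\beta,I_2+B)$. The argument modulo $\pi$ then has the density
\[
g(\theta;\beta,B)=\pi\int_\RR|r|\,\phi_{\beta,B}(r\E^{\ii\theta})\,\D r
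\]
with respect to $\D\theta/\pi$. This function is smooth and even in $\beta$. It is $O(1+|\beta|)$, and so are its first derivatives in $(\beta,B)$. Put $[A](\theta)=n_\theta^\top A^\circ n_\theta$, where $n_\theta=(\cos\theta,\sin\theta)^\top$. Taylor expansion for $|\beta|\le1$, and the growth bound for $|\beta|>1$, give $g=1+[B+\beta\beta^\top]+g_1$ with
\[
|\partial_Bg_1|\le C(\|B\|+|\beta|),\qquad|\partial_\beta g_1|\le C|\beta|\min(1,\|B\|+|\beta|).
\]
Under $P_i$, the density of $\theta_F$ is $\BE g(\theta;W(b_i-t),B_i)$. Put $\sigma=|b_i|+|t|$. By the mean value theorem, this density equals
\[
\BE g(\theta;-Wt,0)+[B_i-b_it^\top-tb_i^\top](\theta)
\]
up to an error that is bounded, uniformly in $\theta$, by a constant times
\[
|b_i|^2+\|B_i\|(\|B_i\|+\sigma)+|b_i|\sigma\,\BE\bigl[W^2\min(1,\|B_i\|+W\sigma)\bigr].
\]
By \eqref{eqXi} and dominated convergence, the error is $o(\rho/d)$ in every $L^q(\Lambda)$.

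In view of \eqref{eqpar}, the image of $\nu_j$ under $\theta_F$ has the density $[B_j-b_jt^\top-tb_j^\top]$ with an error of the same order. By \eqref{eqeF}, $e_F^{1/2}$ is a seminorm of this density, dominated by the supremum norm. Therefore
\[
e_F(\nu_j)^{1/2}=\tfrac14\bigl|\zeta^\top\Delta_j\zeta-2(\zeta^\top\mu_j)(t_1+\ii t_2)\bigr|+o(\rho/d)
\]
in every $L^q(\Lambda)$. The main term is $O(\rho/d)$ in these spaces. By \eqref{eqzeta}, its mean square is
\[
\frac{\|\Delta_j^\circ\|_{\rm F}^2}{2(d-1)(d+2)}+\frac{|\mu_j|^2}{d^2}.
\]
Lemma~\ref{lemflat}, H\"older's inequality and \eqref{eqpar} give the first assertion. The second follows from \eqref{eqrep}.
\end{proof}

Define the kernels
\[
K_Q=d(d+1)\BE_Q\widetilde\kappa_F,\qquad K(G,G')=\tfrac12\tr\bigl((GG^\top)^\circ(G'G'^\top)^\circ\bigr).
\]
By \eqref{eqeF}, $K_Q$ is positive semidefinite. The matrix $(GG^\top)^\circ/\sqrt2$ is centered and has identity covariance on the traceless symmetric matrices. So $K$ is a degenerate kernel, and its operator is an orthogonal projection of rank $D=d(d+1)/2-1$.

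\begin{lemma}\label{lemkernel}
For independent $Z,Z'$ with law $Q$, we have $\|K_Q(Z,Z')-K(G,G')\|_{L^2}=o(d)$. In particular, the operator norm of $K_Q$ on $L^2(Q)$ is $o(d)$.
\end{lemma}

\begin{proof}
Double centering is a contraction that fixes $K$. By \eqref{equnif} and Lemma~\ref{lemdeloc}, it suffices to show that $d(d+1)\BE_\Lambda[L\kappa_F]=K+o(d)$ in $L^2$.

Let $\mathcal H$ be the space of functions with mean zero in $L^2([0,\pi),\D\theta/\pi)$, so that $\kappa\in\mathcal H\otimes\mathcal H$. For $f\in\mathcal H$, let $q_f$ be the projection of $f\circ\arg$ in $L^2({\rm N}(0,I_2))$ onto the polynomials of degree at most two. It is a traceless quadratic form, since $\E^{2\ii\theta}$ projects to $v^2/4$ and higher harmonics project to zero. For an observation with label $j$, put $V=\Pi\Sigma_j^{1/2}G$ and $\beta=W(b_j-t)$, so that $v_F(Z)=V+\beta$. Define operators from $\mathcal H$ to $L^2$ by
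\[
\mathsf A_Ff=q_f(V),\qquad\mathsf D_Ff=f(\arg(V+\beta))-q_f(V).
\]
We claim that, in every $L^q(\Lambda\otimes\Lambda)$,
\begin{equation}\label{eqops}
\|\mathsf A_F^*\mathsf A_{F'}\|=O(1/d),\qquad\|\mathsf D_F^*\mathsf D_{F'}\|=o(1/d).
\end{equation}

Fix $F,F'$, unit vectors $f,f'\in\mathcal H$, the label $j$ and the value of $W$. Primes now refer to the flat $F'$ and the same observation. The vector $(V,V')$ is centered normal with covariance $I_4+E$, say. The quantity
\[
\sigma=\|E\|+|b_j|+|b_j'|+|t|+|t'|
\]
is $O(d^{-1/2})$ in every $L^q(\Lambda\otimes\Lambda)$. Wick's formula gives $\BE q_f(V)q_{f'}(V')=O(\|E\|^2)$, which proves the first bound.

For the second, put $s=\|E\|+|\beta|+|\beta'|$ and $r_f=f\circ\arg-q_f$. Then
\[
\mathsf D_Ff=r_f(V+\beta)+\{q_f(V+\beta)-q_f(V)\}.
\]
For $s$ below a small absolute constant, expand the density of $(V+\beta,V'+\beta')$ relative to ${\rm N}(0,I_4)$ in the parameters $(E,\beta,\beta')$. The term of order $i$ is a polynomial of degree at most $2i$, and the remainder after it is $O(s^{i+1})$ in $L^2({\rm N}(0,I_4))$. Recall that $r_f$ is orthogonal to the polynomials of degree at most two. The product $\mathsf D_Ff\cdot\mathsf D_{F'}f'$ has terms of three kinds.
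\begin{itemize}
\item The function $r_f\otimes r_{f'}$ is orthogonal to the polynomials of degree at most four, so it contributes $O(s^3)$ to the expectation.
\item The expression in braces is a polynomial with coefficients $O(s)$. Its product with $r_{f'}$ is orthogonal to the polynomials of degree at most two, so it contributes $O(s^3)$. The same holds with $F$ and $F'$ exchanged.
\item The expression in braces is a linear form in $V$ of size $O(s)$ plus a constant of size $O(s^2)$. The product of two such expressions has mean $O(s^2\|E\|+s^4)$.
\end{itemize}
For larger $s$, the Cauchy--Schwarz inequality and the bound $g=O(1+|\beta|)$ give $O(1+s)$. So in all cases the expectation is $O(s^2\min(1,s))$. Since $s\le(1+W)\sigma$, averaging over $W$ gives the bound
\[
C\sigma^2\,\BE\bigl[(1+W)^2\min(1,(1+W)\sigma)\bigr].
\]
Dominated convergence and averaging over $j$ complete the proof of \eqref{eqops}.

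For a weight $a=a(F)$ and $\mathsf S,\mathsf T\in\{\mathsf A,\mathsf D\}$,
\[
\bigl\|\BE_\Lambda[a\,(\mathsf S_F\otimes\mathsf T_F)\kappa]\bigr\|_{L^2}^2
\le\|\kappa\|^2\,\BE_{\Lambda\otimes\Lambda}\bigl[|a(F)a(F')|\,\|\mathsf S_F^*\mathsf S_{F'}\|\,\|\mathsf T_F^*\mathsf T_{F'}\|\bigr].
\]
Expand $\kappa_F=((\mathsf A_F+\mathsf D_F)\otimes(\mathsf A_F+\mathsf D_F))\kappa$. Use $a=L$ for the three terms containing $\mathsf D$, and $a=L-1$ for the remaining term. By \eqref{eqops} and Lemma~\ref{lemflat},
\[
\BE_\Lambda[L\kappa_F]=\BE_\Lambda[(\mathsf A_F\otimes\mathsf A_F)\kappa]+o(1/d)\qquad\text{in }L^2 .
\]
For two observations with labels $i,j$, put $y=\Sigma_i^{1/2}G$ and $y'=\Sigma_j^{1/2}G'$. By polarization of \eqref{eqzeta}, the main term is
\[
\tfrac1{16}\BE_\Lambda{\rm Re}\bigl[(\zeta^\top y)^2\,\overline{(\zeta^\top y')^2}\bigr]=\frac{K(y,y')}{(d-1)(d+2)} .
\]
Finally, $2K(y,y')=(y^\top y')^2-|y|^2|y'|^2/d$. The differences $y^\top y'-G^\top G'$ and $|y|^2-|G|^2$ are $O(\rho)$ in $L^4$. Hence $\|K(y,y')-K(G,G')\|_{L^2}=O(\rho\sqrt d)$, and the lemma follows.
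\end{proof}

\section{Asymptotics under the null hypothesis and local alternatives}\label{secasym}

The pooled observations are not identically distributed. The following lemma, which holds for arbitrary populations, removes this difficulty.

\begin{lemma}\label{lemtransfer}
Let the $p_j$ be bounded away from zero. The law of $n\le\max_jn_j$ observations drawn without replacement from the pooled sample is at most $CR^n$.
\end{lemma}

\begin{proof}
The labels drawn have the law of the first $n$ of $N$ independent labels with probabilities $p_j$, conditioned on the totals $n_1,\ldots,n_k$. The conditioning event has probability at least $cN^{-(k-1)/2}$. Given the first $n$ labels, its probability is at most $C(N-n)^{-(k-1)/2}$, and $N-n\ge cN$.
\end{proof}

\begin{lemma}\label{lemclt}
Let $G_1,\ldots,G_N$ be independent standard normal vectors. Let $J$ be a symmetric degenerate polynomial kernel of degree at most four, with $\BE J^2=1$ and operator norm tending to zero. If the symmetric weights satisfy $|a_{il}|\le C/N$ and $2\sum_{i\ne l}a_{il}^2\to v>0$, then $\sum_{i\ne l}a_{il}J(G_i,G_l)\vertk{\rm N}(0,v)$.
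\end{lemma}

\begin{proof}
By de Jong's theorem \cite[Theorem~2.1]{dJ}, a sum of degenerate pair terms is asymptotically normal if the share of the variance involving any single index tends to zero uniformly and the standardized fourth moment tends to $3$. The first condition is clear. In the fourth moment, two disjoint double pairs contribute $3v^2+o(1)$. Terms with at most three distinct indices contribute $O(1/N)$, since $\BE J^4\le C$ by hypercontractivity. Four-cycles contribute $O(\tr J^4)=o(1)$, where $J$ is regarded as an operator. All other terms vanish.
\end{proof}

For $i\ne l$, let $a_{il}=\sum_j1\{i,l\in\cI_j\}/(n_j-1)-1/(N-1)$, and put
\[
T_N=\frac{2N\hc}{d\sqrt{k-1}},\qquad S_N=\frac1{d\sqrt{k-1}}\sum_{i\ne l}a_{il}K(G_i,G_l).
\]
A star indicates that $\cI_1,\ldots,\cI_k$ are replaced by a uniformly random partition with the same sizes.

\begin{theorem}\label{thmlimit}
Under {\rm(A1)--(A3)},
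\[
T_N=\tau_N+S_N+o_\PP(1+\tau_N),\qquad T_N^*=S_N^*+o_\PP(1),\qquad S_N\vertk{\rm N}(0,1).
\]
In particular, if $\tau_N\to\tau\in[0,\infty)$, then $T_N\vertk{\rm N}(\tau,1)$.
\end{theorem}

\begin{proof}
We first consider the U-statistic $U$ of $n\ge cN$ independent observations with law $Q$. Let $h_l$ be the Hoeffding components of $h$ and $\delta_l=\BE h_l^2$; see \cite[Chapter~5]{Serf}. Lemma~\ref{lemvar} says that
\[
\sum_{l\ge1}\binom ml\delta_l\le Cd,\qquad\sum_{l\ge1}\binom{m_0}l\delta_l\le C .
\]
For $l\le m/4$, we have $\binom ml\le4^l\binom{m_0}l$. The components of $U$ of order at least three therefore have total variance
\[
\sum_{l\ge3}\binom ml^2\binom nl^{-1}\delta_l\le\sum_{l\ge3}\Bigl(\frac mn\Bigr)^l\binom ml\delta_l\le C\Bigl(\frac{4m}n\Bigr)^3+Cd\Bigl(\frac mn\Bigr)^{m/4}=o\Bigl(\frac{d^2}{N^2}\Bigr).
\]
By \eqref{eqsplit}, $\binom m2h_2=-K_Q/2$. Writing $\varphi_Q=mh_1$ and using Lemma~\ref{lemkernel}, we obtain
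\begin{equation}\label{eqhoef}
U=H(Q)+\frac1n\sum_i\varphi_Q(Z_i)-\frac1{2n(n-1)}\sum_{i\ne l}K(G_i,G_l)+r,\qquad\|r\|_{L^2}=o(d/N).
\end{equation}

This applies to each original sample with $Q=P_j$. By Lemma~\ref{lemtransfer}, it applies to each permuted sample with $Q=R$. The remainder $r$ is itself a U-statistic whose kernel does not depend on $n$. So the remainder for the pooled sample, with $Q=R$, is the conditional expectation of the remainder for a permuted sample. By Jensen's inequality, \eqref{eqhoef} holds for the pooled sample too.

In $T_N^*$, the constant and linear terms cancel, which gives the second assertion. For the original statistic,
\[
\hc=\cv+\frac1N\sum_j\sum_{i\in\cI_j}(\varphi_R-\varphi_{P_j})(Z_i)+\frac{d\sqrt{k-1}}{2N}S_N+o_\PP(d/N).
\]
The linear term has mean zero. With $Q_s=R+s\nu_j$, differentiation in $s$ gives
\[
\varphi_R-\varphi_{P_j}=\text{constant}+\int_0^1\!\int K_{Q_s}(\cdot,z)\,\nu_j(\D z)\,\D s .
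\]
Since $K_{Q_s}$ is positive semidefinite, Lemmas~\ref{lemsignal} and~\ref{lemkernel} yield, for $s<1$,
\[
\Bigl\|\int K_{Q_s}(\cdot,z)\,\nu_j(\D z)\Bigr\|_{L^2(Q_s)}^2\le\|K_{Q_s}\|\iint K_{Q_s}\,\D\nu_j\,\D\nu_j=o(d\rho^2).
\]
As $Q_s\ge p_jP_j$, the linear term has variance $o(d\rho^2/N)$. It is thus $o_\PP(d/N+\rho^2)$. Together with $\cv=\rho^2/2+o(\rho^2)$, this proves the first assertion.

Finally, $\sum_{i\ne l}a_{il}^2=\sum_jn_j/(n_j-1)-N/(N-1)\to k-1$ and $D\sim d^2/2$. Lemma~\ref{lemclt} with $J=K/\sqrt D$ gives the limit of $S_N$.
\end{proof}

\section{Permutation implementation}\label{secperm}

Let $\gamma\in(0,1)$. The test $\phi_N$ rejects $H_{0,k}$ if $\hc$ exceeds the $(1-\gamma)$-quantile of its permutation distribution. By exchangeability, its level is at most $\gamma$ for every absolutely continuous null distribution.

\begin{theorem}\label{thmperm}
\begin{itemize}
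\item[(a)] Under {\rm(A1)--(A3)}, $\BE\phi_N=\Phi(\tau_N-z_\gamma)+o(1)$.
\item[(b)] Let $d$ be fixed, and let the $p_j$ tend to positive limits. Then $\BE\phi_N\to1$ for every fixed alternative that has Lebesgue densities and satisfies \eqref{eqint}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take two independent random partitions, with weights $a^*_{il}$ and $a^{**}_{il}$. Let $n_{jj'}$ be the sizes of the intersections of their blocks. Since $n_{jj'}/N-p_jp_{j'}\to0$ in probability,
\[
\sum_{i\ne l}a^*_{il}a^{**}_{il}=\sum_{j,j'}\frac{n_{jj'}(n_{jj'}-1)}{(n_j-1)(n_{j'}-1)}-\frac N{N-1}=o_\PP(1).
\]
Apply Lemma~\ref{lemclt}, conditionally on the partitions, to linear combinations of the two sets of weights. Together with Theorem~\ref{thmlimit}, this gives $(T_N^*,T_N^{**})\vertk{\rm N}(0,I_2)$. As in Hoeffding~\cite{Hoef}, the permutation distribution function at any $x$ then has mean tending to $\Phi(x)$ and variance tending to zero. So the critical value for $T_N$ tends to $z_\gamma$ in probability. Now apply Theorem~\ref{thmlimit} along subsequences on which $\tau_N$ converges in $[0,\infty]$.

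(b) For independent observations from $Q$, we have $\BE|U-H(Q)|\to0$ uniformly over the mixtures $Q$. This follows by approximating $h$ in $L^1$ by bounded kernels. Lemma~\ref{lemtransfer} and Jensen's inequality extend the convergence to the permuted and pooled samples. Hence $\hc-\cv\to0$ in probability, and the permuted statistic and the critical value tend to zero in probability. By Theorem~\ref{thmchar}, $\cv$ has a positive limit.
\end{proof}

It is not necessary to compute all simplices. Suppose that each U-statistic is replaced by an average over $N^2$ independently drawn subsets of size $m$. Under (A1)--(A3), Lemmas~\ref{lemvar} and~\ref{lemtransfer} bound the mean squared error by $Cd/N^2=o(d^2/N^2)$. Thus Theorem~\ref{thmlimit} also holds for this version, which needs only $O(N^2)$ determinants.

\section{Optimality and comparison with distance-based tests}\label{secopt}

Fix a law of $W$ as in (A2), and a sequence $\varepsilon_N\to0$ with $N\varepsilon_N/d\to\infty$. For $\tau>0$, let $\mathcal A_N(\tau)$ be the set of all alternatives of the form (A2) with
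\[
\tau\,\frac{d\sqrt{k-1}}N\le\rho^2\le\varepsilon_N .
\]
The upper bound below uses the method of random signs, as in \cite{IS,CM,BZ}.

\begin{theorem}\label{thmopt}
Assume {\rm(A1)}. For every $\tau>0$,
\[
\lim_{N\to\infty}\ \inf_{\mathcal A_N(\tau)}\BE\phi_N=\Phi(\tau-z_\gamma).
\]
Let $\psi_N$ be any tests, possibly depending on the law of $W$ and on the values $W_1,\ldots,W_N$, that have asymptotic level at most $\gamma$ when all $\mu_j=0$ and all $\Sigma_j=I_d$. Then
\[
\limsup_{N\to\infty}\ \inf_{\mathcal A_N(\tau)}\BE\psi_N\le\Phi(\tau-z_\gamma).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thmperm}(a) holds along every sequence of alternatives. So the lower limit in the first assertion is at least $\Phi(\tau-z_\gamma)$, and it suffices to prove the second assertion.

Fix $\tau'>\tau$. Choose numbers $c_{ja}$, $1\le a<k$, with $\sum_jp_jc_{ja}=0$ and $\sum_jp_jc_{ja}c_{jb}=1\{a=b\}$. Let $E_1,\ldots,E_{k-1}$ be symmetric matrices with zero diagonals and independent random signs above the diagonal. The total number of signs is $n_*=(k-1)d(d-1)/2$. Condition on the event $\max_a\|E_a\|\le C\sqrt d$, whose probability tends to one for large $C$. Put
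\[
\Gamma_j=\sigma\sum_ac_{ja}E_a,\qquad N\sigma^2n_*=\tau'd\sqrt{k-1},\qquad\mu_j=0,\qquad\Sigma_j=(1+\eta_j)(I_d+\Gamma_j),
\]
where $\eta_j$ is chosen so that $\det\Sigma_j=1$. Then $\tr\Gamma_j=0$, $\|\Gamma_j\|=O(N^{-1/2})$ and $\eta_j=O(1/N)$. It follows that $\rho^2=(1+o(1))\sigma^2n_*$ uniformly. So $\tau_N\to\tau'$ uniformly, and this prior is eventually supported by $\mathcal A_N(\tau)$.

Let $\mathcal L$ be the likelihood ratio of the resulting mixture for $Z_1,\ldots,Z_N$, relative to the stated null distribution. Write $\BE_0$ for expectation under the latter. With primes denoting an independent draw from the prior, a Gaussian integral gives
\begin{align*}
\BE_0\mathcal L^2&=\BE\prod_j\det\bigl(I_d-(\Sigma_j-I_d)(\Sigma_j'-I_d)\bigr)^{-n_j/2}\\
&=\BE\exp\Bigl\{\tfrac12\sum_jn_j\tr(\Gamma_j\Gamma_j')+O(d/N)\Bigr\}\\
&\le(1+o(1))\cosh(N\sigma^2)^{n_*}\le\E^{\tau'^2}+o(1).
\end{align*}
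In the last line we removed the conditioning and used that the leading term of the exponent is $N\sigma^2$ times a sum of $n_*$ independent signs.

By Theorem~\ref{thmlimit}, $T_N$ tends to ${\rm N}(0,1)$ under the null distribution and to ${\rm N}(\tau',1)$ under the mixture. Let $f_0(x)=\exp(\tau'x-\tau'^2/2)$ and $\xi\sim{\rm N}(0,1)$. For bounded continuous $f$, expanding the square shows that
\begin{equation}\label{eqLR}
\limsup_N\BE_0\bigl(\mathcal L-f(T_N)\bigr)^2\le\BE\bigl(f_0(\xi)-f(\xi)\bigr)^2 .
\end{equation}
With $a=f_0(z_\gamma)$, the average power of $\psi_N$ satisfies
\[
\BE_0\psi_N\mathcal L\le a\,\BE_0\psi_N+\BE_0\bigl(f(T_N)-a\bigr)_++\BE_0|\mathcal L-f(T_N)| .
\]
Let $N\to\infty$, and then let $f\to f_0$ in $L^2({\rm N}(0,1))$. The bound becomes $a\gamma+\BE(f_0(\xi)-a)_+=\Phi(\tau'-z_\gamma)$. Finally, let $\tau'\downarrow\tau$.
\end{proof}

The same prior shows that distances cannot take the place of volumes, even with the logarithm. For power kernels, results of this kind are known from \cite{YZ,ZS}.

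\begin{proposition}\label{propdist}
Assume {\rm(A1)} and $W=1$. Let $\psi_N$ be the level-$\gamma$ permutation test based on the Gini covariance with kernel $\log|x-y|$, as in \cite{HJ}, or with kernel $|x-y|^\alpha$ for a fixed $\alpha\in(0,2)$. Then $\limsup_N\inf_{\mathcal A_N(\tau)}\BE\psi_N\le\gamma$ for every $\tau>0$.
\end{proposition}

\begin{proof}
Under the standard normal null distribution, the statistic is a positive multiple of $-\sum_{i\ne l}a_{il}\,g(u_{il})$. Here $u_{il}=|G_i-G_l|^2/(2d)\sim\chi^2_d/d$, and $g(u)=\log u$ or $g(u)=u^{\alpha/2}$. We have $g(u_{il})=g(1)+g'(1)(u_{il}-1)+O(1/d)$ in $L^2$. The row sums of $(a_{il})$ vanish, so each kernel may be doubly centered. After rescaling, the statistic is therefore
\[
\sum_{i\ne l}a_{il}\,G_i^\top G_l/\sqrt d+O_\PP(d^{-1/2}),
\]
and the same holds after permutation. As in Theorem~\ref{thmperm}, the critical value converges to the quantile of the normal limit.

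The kernels $G^\top G'/\sqrt d$ and $K/\sqrt D$ are orthogonal. Lemma~\ref{lemclt}, applied to their linear combinations, shows that $\psi_N$ and $T_N$ are asymptotically independent. By \eqref{eqLR}, $\BE_0\psi_N\mathcal L\to\gamma$.
\end{proof}

\section{Remarks and open problems}\label{secopen}

Theorem~\ref{thmopt} concerns the worst case over differences in location and shape. If only the locations can differ, there are about $d$ parameters per population instead of $d^2/2$, and tests designed for that problem detect smaller differences than $\phi_N$ does. The equality of the determinants in (A2) also excludes differences of scale. These are covered by the consistency result, but not by the power formula.

The adaptation to the law of $W$ comes from Proposition~\ref{propinv}, which allows each observation to be reweighted without changing the statistic. Positive powers of the volume do not have this invariance. It would be interesting to find their efficiency, and to decide whether the boundary case $\alpha=0$ is the only one that attains \eqref{eqpower} throughout (A2).

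The condition $d/N\to0$ is exactly what makes the detection boundary $\rho^2\asymp d/N$ tend to zero. If $d/N$ has a positive limit, our bound no longer makes the higher Hoeffding components negligible, and the limiting power is open. So are the high-dimensional behavior for non-elliptical data and the accuracy of \eqref{eqpower} in finite samples. When $d\ge n_j$, and for functional data, $\hc$ is undefined. Simplices of intermediate dimension remain available there, and they interpolate between the statistic of \cite{HJ} and the one studied here.

\end{document}
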